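\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\TC}{\operatorname{TC}}
\newcommand{\Ent}{\operatorname{Ent}}
\allowdisplaybreaks

\title{A Csisz\'ar--K\"orner Theorem \\ for the Noisy DNA Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the secure storage capacity of a DNA wiretap channel with noisy reads, without assuming that either reader has the better sequencer or the better coverage. When each molecule is read at most once, through discrete memoryless channels, the capacity has a single-letter expression with two auxiliary random variables. For sampling distributions with finite means, and reads with independent substitutions, deletions and bounded insertions, it has a multi-letter expression that involves one molecule and no shuffling. The latter becomes single-letter when the authorized reader has a discrete memoryless channel and the eavesdropper has a perfect sequencer. The converse shows that a message which cannot be summarized in few bits, but is visible in a noisy read, comes with an implicit index that is also visible in that read.
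\end{abstract}

\section{Introduction}
A DNA storage system writes a file onto $M$ molecules of length $L$ and keeps them, unordered, in a pool. A reader samples each molecule a random number of times and sequences the samples. Vippathalla and Kashyap \cite{VK} observed that secret PCR primers let an authorized reader (Bob) sample the pool more thoroughly than an unauthorized one (Eve), and that wiretap coding turns this advantage into information-theoretic secrecy. For binary molecules of length $L\sim\beta\log M$, $\beta>1$, and error-free reads, they found the secure storage capacity to be
\begin{equation}\label{eq:VK}
(1-1/\beta)(q_0-p_0),
\end{equation}
where $p_0\le q_0$ are the probabilities that Bob and Eve miss a given molecule. They left open the effect of substitutions, and that of insertions and deletions.

Once reads are noisy, Eve need not be the weaker party. Primers affect how many molecules she sees, but she chooses her own sequencer. It may be better than Bob's, or it may make errors of a different kind. What is needed is therefore a counterpart of the theorem of Csisz\'ar and K\"orner \cite{CK}, which removed the degradedness assumption from Wyner's wiretap theorem \cite{Wyner}.

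\subsection{The difficulty: Paying for the index}
In the scheme of \cite{CK}, the encoder (Alice) writes the message into an auxiliary sequence $V$ and adds artificial noise to obtain the input $X$. For a shuffled pool, the natural adaptation spends $\log M$ bits of each auxiliary sequence on an index. A general code, however, has no index, and it may correlate its artificial noise across molecules in any way. Bounding Bob's information about the message by his information about the stored molecules deducts the cost of the index from $I(X;Y)$, whereas the scheme deducts it from the smaller quantity $I(V;Y)$. A matching converse must show that no code can pay for the index out of its artificial noise.

\subsection{Main contribution}
We prove such a converse for every $\beta>0$, with no ordering between the two readers. Theorem~\ref{thm:single} treats discrete memoryless channels (DMCs) with at most one read per molecule. It gives a single-letter formula that contains both \eqref{eq:VK} and the Csisz\'ar--K\"orner secrecy capacity. One consequence is that, if Eve samples at least as often as Bob, the loss of order can cost nothing, because the index fits into the information that is conceded to her anyway.

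Theorem~\ref{thm:general} allows any sampling distributions with finite means, together with independent substitutions, deletions and bounded insertions. It expresses the capacity as a limit of optimization problems over the entropies of the reads of one molecule. This expression is not single-letter in general. We reduce it to a single-letter one when Bob's read channel is a DMC and Eve's is noise-free (Corollary~\ref{cor:perfect}). The main step in both converses is Theorem~\ref{thm:index}, which extracts an index from an arbitrary code.

\subsection{Related work}
The shuffling-sampling channel is due to Shomorony and Heckel \cite{SH}. Its capacity with noisy reads and no secrecy was found in restricted parameter ranges in \cite{SH,Lenz,WM}, and synthesis errors were added in \cite{Goyal}. Liu and Raviv \cite{LR} recently removed the restrictions for one read of each molecule through a binary symmetric channel. Their converse, like ours, compares the law of a read with a fixed finite family of laws. We know of no published capacity result for a DNA wiretap channel with noisy reads.

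Several of our tools come from elsewhere. We make molecules nearly independent by the pinning argument of \cite{Montanari,RT}, and we handle synchronization errors by revealing block boundaries, as in \cite{Dobrushin}. Conditioning on a slice of the information spectrum is in the spirit of \cite{GW}. Lemma~\ref{lem:decomp} is a variational form of Austin's decomposition of a measure into concentrated pieces \cite{Austin}. The auxiliary covering result, Lemma~\ref{lem:cover}, uses a regularization related to that of \cite{LL}, the proximal sampler \cite{LST,CCSW}, and polynomial approximation of Lipschitz functions (see \cite{BK}).

\subsection{Notation}
Logarithms are to the base $2$, $[x]^+=\max\{x,0\}$, $[n]=\{1,\dots,n\}$, and $H_{\rm b}$ is the binary entropy function. We write $i(A;B)$ for the information density and $d_H$ for the Hamming distance. For a string $Y$, $Y_t$ is its $t$th letter and $Y_{-t}$ is the rest. We use four standard facts.
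\begin{itemize}
\item[(F1)] Replacing $A$ by $A'$ changes each of $H(A)$, $H(A|W)$ and $I(W;A)$ by at most $\max\{H(A|A'),H(A'|A)\}$.
\item[(F2)] If $A\sim\mu$ and $\nu$ is another law, then $\log(\mu(A)/\nu(A))$ is below $-u$ with probability at most $2^{-u}$, and its negative part has mean at most $1$.
\item[(F3)] A law $\mu$ on a product of $n$ finite sets can be coupled with any product law $\nu$ so that, on average, at most $\sqrt{nD(\mu\|\nu)}$ coordinates differ \cite{Marton}.
\item[(F4)] If $Y,Y'\in\mc Y^L$ and $\E\, d_H(Y,Y')\le\zeta L$ with $\zeta\le1/2$, then $H(Y|Y')\le L(H_{\rm b}(\zeta)+\zeta\log|\mc Y|)$.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:model} introduces the model and states the single-letter result. Section~\ref{sec:general} states the general result. Section~\ref{sec:proofs} proves both, using auxiliary results established in Appendices~\ref{app:entropy}--\ref{app:cover}. Section~\ref{sec:discussion} describes what remains open.

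\section{A Noisy DNA Storage Wiretap Channel Model}\label{sec:model}
Fix a finite alphabet $\Sigma$, and let $L/\log M\to\beta\in(0,\infty)$. Throughout, $\alpha:=1/\beta$. A \emph{read channel} $\Gamma$ replaces each letter of a molecule, independently, by a random string whose law depends only on that letter, and outputs the concatenation. These strings are over a finite alphabet, have bounded length, and may be empty. If they always have length one, $\Gamma$ is a DMC.

Let $P=(p_0,p_1,\dots)$ be a distribution with finite mean. The shuffling-sampling channel $(P,\Gamma)$ samples each molecule, independently, $d$ times with probability $p_d$. It passes every sample independently through $\Gamma$ and outputs the multiset of all reads.

Alice maps a message $W$, uniform on a set of size $\lceil 2^{MLR}\rceil$, to $M$ molecules in $\Sigma^L$, using a possibly stochastic encoder. Bob observes the output $\bY$ of $(P,\Gamma_\m)$, and Eve observes the output $\bZ$ of an independent channel $(Q,\Gamma_\w)$. The rate $R$ is \emph{achievable} if there are encoders and decoders for which Bob's error probability and $I(W;\bZ)$ both tend to $0$ as $M\to\infty$. The \emph{secure storage capacity} $C_s$ is the supremum of the achievable rates.

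\begin{theorem}\label{thm:single}
Suppose that $p_0+p_1=q_0+q_1=1$, and that $\Gamma_\m$ and $\Gamma_\w$ are DMCs. Then
\begin{equation}\label{eq:single}
C_s=\max_{T-V-X}\Big\{[q_0-p_0]^+\,\rho+\big(1-\max\{p_0,q_0\}\big)\min\{\rho,\Delta\}\Big\},
\end{equation}
where
\[
\rho=[I(V;Y)-1/\beta]^+,\qquad \Delta=I(V;Y|T)-I(V;Z|T).
\]
Here $X$ is a letter of $\Sigma$, and $Y,Z$ are the corresponding outputs of $\Gamma_\m,\Gamma_\w$. It suffices to let $T$ and $V$ take $|\Sigma|+3$ and $(|\Sigma|+1)(|\Sigma|+3)$ values, respectively.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

The first term of \eqref{eq:single} is the secrecy due to better coverage, and for error-free binary reads it gives \eqref{eq:VK}. The second is the secrecy due to the difference between the sequencers, limited by the room $\rho$ that is left beside the index. Let $C_\m$ be the capacity of $\Gamma_\m$, and let $C_{\rm CK}=\max_{V-X}[I(V;Y)-I(V;Z)]$ be the ordinary secrecy capacity of the pair $(\Gamma_\m,\Gamma_\w)$, attained by $V^*$.

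\begin{corollary}\label{cor:free}
Under the assumptions of Theorem~\ref{thm:single}:
\begin{itemize}
\item[(a)] $C_s>0$ if and only if $p_0<1$, $C_\m>1/\beta$, and either $q_0>p_0$ or $C_{\rm CK}>0$.
\item[(b)] If $q_0\le p_0$ and $I(V^*;Z)\ge1/\beta$, then $C_s=(1-p_0)C_{\rm CK}$.
\end{itemize}
\end{corollary}
\begin{proof}
We always have $\rho\le[C_\m-\alpha]^+$ and $\Delta\le C_{\rm CK}$. This gives necessity in (a) and the upper bound in (b). The choice $V=V^*$ with $T$ constant gives equality in (b). The choice $T=V=X$ with $X$ capacity-achieving gives (a) when $q_0>p_0$. Otherwise, use the first choice with a small probability and the second with the remaining probability, and include the selection in $T$ and $V$. Both $\rho$ and $\Delta$ are then positive.
\end{proof}

For example, let Bob have a binary symmetric channel with crossover probability $p\in(0,1/2)$, let Eve have an erasure channel with erasure probability in $(4p(1-p),H_{\rm b}(p)]$, and let $q_0\le p_0<1$. Eve's channel is more capable than Bob's, but it is not less noisy \cite{Nair}. The choice $V=X$ therefore gives nothing in \eqref{eq:single}, and yet $C_s>0$ whenever $1-H_{\rm b}(p)>1/\beta$.

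\section{Multiple Reads, Insertions and Deletions}\label{sec:general}
Let $X\in\Sigma^\ell$ be a random molecule, jointly distributed with a finite-valued $U$. Let $Y^{[d]}$ be a tuple of $d$ independent reads of $X$ through $\Gamma_\m$, and set
\[
h_d=\tfrac1\ell H(Y^{[d]}),\qquad g_d=\tfrac1\ell H(Y^{[d]}|U),\qquad \psi_d(h)=\min\{h_d-\alpha,\ d(h_1-\alpha)\}.
\]
Define
\begin{equation}\label{eq:calI}
\mc I_\m(U,X)=\sum_{d\ge1}p_d\,[\psi_d(h)-g_d]^+,
\end{equation}
and define $\mc I_\w(U,X)$ in the same way from $(Q,\Gamma_\w)$. The quantity $\psi_d$ is the cost of describing $d$ reads of one molecule inside an unordered pool. Described as a group, they save $\log M$ bits once. Described separately, each of them saves $\log M$ bits. Finally, let
\[
F_\ell=\sup_{(U,X):\,X\in\Sigma^\ell}\big[\mc I_\m(U,X)-\mc I_\w(U,X)\big].
\]

\begin{theorem}\label{thm:general}
For all $P,Q$ with finite means and all read channels $\Gamma_\m,\Gamma_\w$,
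\[
C_s=\limsup_{\ell\to\infty}F_\ell .
\]
If both read channels are DMCs, then also $C_s=\sup_\ell F_\ell$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofs}.
\end{proof}

A designer who trusts the primers, but makes no assumption about Eve's sequencer, should take $\Gamma_\w$ to be noise-free. For a DMC $\Gamma_\m$ and a law $P_X$ on $\Sigma$, let $I_d$ be the mutual information between one letter and $d$ independent outputs, and put $f_d=[\min\{I_d-\alpha,\,d(I_1-\alpha)\}]^+$.

\begin{corollary}\label{cor:perfect}
If $\Gamma_\m$ is a DMC and $\Gamma_\w$ is noise-free, then for all $P,Q$ with finite means,
\[
C_s=\max_{P_X}\ \max_{r\ge0}\Big\{\sum_{d\ge1}p_d\min\{f_d,r\}-(1-q_0)r\Big\}.
\]
\end{corollary}
\begin{proof}
Given $(U,X)$, put $r=[I(U;X)/\ell-\alpha]^+$, and let $P_X$ be the average law of the letters of $X$. Then $\mc I_\w=(1-q_0)r$. By data processing and memorylessness, $h_d-g_d\le\min\{r+\alpha,I_d\}$ and $dh_1-g_d\le dI_1$. So the $d$th bracket in \eqref{eq:calI} is at most $\min\{f_d,r\}$.

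Conversely, let $U=X$ be a uniformly chosen word of a random code of rate $r+\alpha$ drawn from $P_X$. Then $\mc I_\w\le(1-q_0)r$. The channel coding theorem, applied to subcodes when $r+\alpha\ge I_d$, gives codes with $I(X;Y^{[d]})/\ell\ge\min\{r+\alpha,I_d\}-o(1)$ for any finite set of values of $d$. For these $d$, the bracket is at least $\min\{f_d,r\}-o(1)$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:single} and Theorem~\ref{thm:general}}\label{sec:proofs}
We prove Theorem~\ref{thm:general} first and deduce Theorem~\ref{thm:single} from it at the end of the section.

\subsection{Preliminaries}
The following lemma, proved in Appendix~\ref{app:entropy}, estimates the entropy of a pool.

\begin{lemma}\label{lem:pool}
Let $A=(A_1,\dots,A_N)$ be a random tuple of random length $N\le d_0$, with entries in a set of size at most $2^{cL}$. For nonempty $B\subseteq[N]$, let $s_B=-\log \PP(A_B|N)$ be the self-information of the subtuple $A_B$ given $N$. Let $\Pi$ be the multiset of all entries of $n$ independent copies of $A$. Then
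\[
\E\Big[\min_{\mc P}\sum_{B\in\mc P}(s_B-\log n)\Big]^+-O(\log L)\ \le\ \frac{H(\Pi)}n\ \le\ \E\min_{\mc P}\sum_{B\in\mc P}[s_B-\log n]^++O(\log L),
\]
where $\mc P$ ranges over the partitions of $[N]$. The implied constants depend only on $c$ and $d_0$.
\end{lemma}

The reads of a molecule are exchangeable, so $h_k$ and $g_k$ are concave in $k$, with $h_0=g_0=0$. The concave function $k\mapsto h_k-\alpha-k\psi_d(h)/d$ is non-negative at $k=1$ and at $k=d$. Hence
\begin{equation}\label{eq:concave}
h_k-\alpha\ge \tfrac kd\,\psi_d(h)\quad\text{and}\quad g_k\ge\tfrac kd\, g_d\qquad(1\le k\le d).
\end{equation}
In particular, over the partitions of $[d]$,
\begin{equation}\label{eq:partition}
\min_{\mc P}\sum_{B\in\mc P}(h_{|B|}-\alpha)=\psi_d(h).
\end{equation}

Call a DNA wiretap channel \emph{basic} if both read channels are DMCs and $P,Q$ are supported on $\{0,\dots,d_0\}$ for some $d_0$. The \emph{$(d_0,b)$-approximation} of a general channel is defined as follows. Each reader discards the reads of molecules that he or she sampled more than $d_0$ times. Molecules are divided into blocks of $b$ letters, the output of the incomplete last block is dropped, and the block boundaries are marked in every read. This is a basic channel over $\Sigma^b$. We continue to measure its rates per letter of $\Sigma$, which is consistent with \eqref{eq:calI} because changing the unit scales $h$, $g$ and $\alpha$ by the same factor.

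The marks in a read can be specified with $O((L/b)\log(b+1))$ bits, and a discarded read with $O(L)$ bits. So, by (F1), the approximation changes the mutual information between any variable and the output from $n$ molecules by at most $nL(\varepsilon+o(1))$, where
\[
\varepsilon=\varepsilon(d_0,b)=c\Big(\sum_{d>d_0}d(p_d+q_d)+\frac{\log(b+1)}b\Big)
\]
and $c$ depends only on the channel. If $b$ divides $\ell$, it also changes $\mc I_\m$ and $\mc I_\w$ by at most $\varepsilon$. Indeed, each bracket in \eqref{eq:calI} is at most $\log|\Sigma|$, and the marks change the $d$th one by $O(d\log(b+1)/b)$. For DMCs the marks carry no information, and the second term of $\varepsilon$ can be omitted.

\subsection{Achievability part}
Fix $(U,X)$ with $X\in\Sigma^\ell$. By appending independent bits to $U$, we may assume that $u:=H(U)/\ell>\alpha$. Form a molecule by concatenating $\lfloor L/\ell\rfloor$ independent copies of $X$ and padding with fixed letters. Let $\bar U$ be the corresponding string of copies of $U$, written in an alphabet disjoint from those of the reads.

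Put $K=L^2$ and $n=\lfloor M/K\rfloor$, so that $\log n=(\alpha+o(1))L$. A \emph{batch} consists of $n$ independent molecules of this kind. Let $\bU$ be the multiset of their strings $\bar U$, and let $\bY_1,\bZ_1$ be the outputs from the batch. We first evaluate $I_\m=I(\bU;\bY_1)$ and $I_\w=I(\bU;\bZ_1)$.

Work in the $(d_0,\ell)$-approximation, and apply Lemma~\ref{lem:pool} to the three terms of $I_\m=H(\bU)+H(\bY_1)-H(\bU,\bY_1)$. By the law of large numbers, $s_B/L$ converges in mean to $h_k$ if $B$ consists of $k$ reads, and to $u+g_k$ if $B$ also contains $\bar U$. If $h_1\le\alpha$, then $H(\bY_1)=o(nL)$ and $\mc I_\m=0$. Otherwise all these limits exceed $\alpha$, and the two bounds of the lemma agree in the limit. By \eqref{eq:concave} and \eqref{eq:partition},
\[
\frac{I_\m}{nL}\to(u-\alpha)+\sum_{d\ge1}p_d\psi_d(h)-\Big(u-\alpha+\sum_{d\ge1}p_d\min\{g_d,\psi_d(h)\}\Big)=\mc I_\m .
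\]
The same holds for Eve. Returning to the original channel, we obtain
\begin{equation}\label{eq:batch}
\liminf_{M\to\infty}\frac{I_\m-I_\w}{nL}\ge\mc I_\m-\mc I_\w-4\varepsilon(d_0,\ell).
\end{equation}

We now code over the original channel. Fix $\gamma>0$ and $R\ge0$ such that $R+5\gamma$ is less than the right-hand side of \eqref{eq:batch}. For each message, draw $\lceil2^{KI_\w+2\gamma ML}\rceil$ independent codewords, each consisting of $K$ independent copies of $\bU$. For large $M$, there are at most $2^{KI_\m-2\gamma ML}$ codewords in all. Alice chooses one of the codewords of her message uniformly, generates the $K$ batches from it, and completes the pool with fixed molecules.

If every read carried the number of its batch, the information densities $i_\m,i_\w$ between a codeword and the outputs would be sums of $K$ independent terms. Each term is at most $-\log\PP(\bU)=O(nL)$, and has an exponential lower tail by (F2). Chebyshev's inequality, and Hoeffding's inequality applied to the positive parts, give
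\[
\PP(i_\m\le KI_\m-\gamma ML)\to0,\qquad \PP(i_\w>KI_\w+\gamma ML)\le2^{-c'L^2}
\]
for some $c'>0$.

Bob tries every assignment of his reads to the $K$ batches and the fixed molecules. He looks for a unique codeword whose information density exceeds $KI_\m-\gamma ML$ for some assignment. With probability tending to one, there are only $(K+1)^{O(M)}=2^{o(ML)}$ assignments. For each of them, an independent codeword passes the test with probability at most $2^{-KI_\m+\gamma ML}$. So his average error probability tends to $0$.

Give Eve the batch numbers. The soft-covering bound \cite[Corollary~VII.2]{Cuff} states that the output law induced by $N$ random codewords is at mean total variation distance at most $\PP(i_\w>a)+\frac12\sqrt{2^a/N}$ from its average, for every $a$. With $a=KI_\w+\gamma ML$, Markov's inequality yields a reliable code for which the $L^1$ distance $\tau$ between $P_{W\bZ}$ and $P_WP_{\bZ}$ is $O(2^{-c'L^2})$. By \cite[Lemma~1]{CN}, $I(W;\bZ)\le\tau(O(ML)+\log(1/\tau))$, which tends to $0$ because $M=2^{O(L)}$.

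Thus $C_s\ge F_\ell-4\varepsilon(d_0,\ell)$. Letting $d_0\to\infty$ gives $C_s\ge\limsup_\ell F_\ell$ in general, and $C_s\ge\sup_\ell F_\ell$ for DMCs.

\subsection{Converse part}
Let $G$ be the limit superior, as $M\to\infty$, of
\[
\frac1{ML}\sup\,[I(W;\bY)-I(W;\bZ)],
\]
where the supremum is over all finite-valued $W$ and all stochastic encoders. Fano's inequality and the secrecy condition give $C_s\le G$. We will show that $G\le\limsup_\ell F_\ell$ for basic channels. Applying this to the $(d_0,b)$-approximation and letting $d_0,b\to\infty$ then proves it for all channels.

Since $F_\ell\ge0$, we may assume that $G>0$. Fix a sequence of variables $W$ and encoders that attains $G$. We pass to subsequences freely.

\subsubsection{A batch of nearly independent molecules}
Put the molecules in a uniformly random order. Let $K=L^3$ and $n=\lfloor M/(L^3+L^2)\rfloor$. Form $K$ batches $\bX_1,\dots,\bX_K$ of $n$ molecules each, with outputs $\bY_k,\bZ_k$. The other molecules form a reserve, whose size is at least $L^2n$ and is $o(M)$. Choose $\kappa$ uniformly from $\{0,\dots,L^2-1\}$, and let $S$ consist of $\kappa$ and the first $\kappa n$ molecules of the reserve.

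Both $S$ and the reads of the reserve have entropy $o(ML)$, and specifying the batch of every read takes $O(M\log L)$ bits. With $T_k=(S,\bY_1,\dots,\bY_{k-1},\bZ_{k+1},\dots,\bZ_K)$, (F1) gives
\begin{align}
I(W;\bY)-I(W;\bZ)&=I(W;\bY_1,\dots,\bY_K|S)-I(W;\bZ_1,\dots,\bZ_K|S)+o(ML)\notag\\
&=\sum_{k=1}^K\big[I(W;\bY_k|T_k)-I(W;\bZ_k|T_k)\big]+o(ML),\label{eq:telescope}
\end{align}
where the second line follows by replacing $\bZ_k$ with $\bY_k$ one batch at a time.

For a batch $\bX=(X^{(1)},\dots,X^{(n)})$, write $\TC(\bX|A)=\sum_jH(X^{(j)}|A)-H(\bX|A)$. Fix $k$, and let $A$ be $T_k$ without $S$. Given $A$, the molecules in batch $k$ and in the reserve are exchangeable. Let $e(j)\in[0,L\log|\Sigma|]$ be the entropy of one of them given $A$ and $j$ others. It is non-increasing in $j$, so
\[
\TC(\bX_k|T_k)=\E_\kappa\sum_{j=0}^{n-1}[e(\kappa n)-e(\kappa n+j)]\le n\,\E_\kappa[e(\kappa n)-e(\kappa n+n)]\le\frac{n\log|\Sigma|}L .
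\]
The same argument bounds $\TC(\bX_k|T_k,W)$.

By Markov's inequality, both of these quantities are at most $n/\sqrt L$ given $T_k=t$, outside a set of values $t$ of probability $o(1)$. Given $T_k=t$, the $k$th term of \eqref{eq:telescope} is at most $nL\log|\Sigma|$. We can therefore choose $k$ and $t$ such that, after conditioning on $T_k=t$ and dropping the subscript $k$,
\begin{equation}\label{eq:onebatch}
I(W;\bY)-I(W;\bZ)\ge nL(G-o(1)),\qquad \TC(\bX)\le\frac n{\sqrt L},\qquad \TC(\bX|W)\le\frac n{\sqrt L}.
\end{equation}
This conditioning does not change the channels acting on the batch, and its molecules remain exchangeable given $W$. Let $X$ be one of them. Write $\mu$ for its law and $\mu_w$ for its law given $W=w$.

\begin{definition}
A sequence of pairs $(W,X)$, with $W$ finite-valued, $X\in\Sigma^L$ and $L\to\infty$, is \emph{$\alpha$-incompressible} if $I(\Theta;X)=o(L)$ whenever $\Theta-W-X$ is a Markov chain and $\Theta$ is a string of at most $2^{rL}$ bits, for some fixed $r<\alpha$.
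\end{definition}

Our pair has this property. Indeed, for any such $\Theta$,
\begin{equation}\label{eq:incomp}
I(\Theta;X)\le\frac{I(\Theta;\bX)+\TC(\bX)}n\le\frac{2^{rL}+1}n+\frac1{\sqrt L}\to0 .
\end{equation}

\subsubsection{Reduction to one molecule}
By (F3) and \eqref{eq:onebatch}, the batch can be coupled with $n$ independent molecules of law $\mu$ so that $o(n)$ molecules differ on average. Use the same reads for the molecules that agree. Each of the two output multisets is then determined by the other, together with the reads of the molecules that differ. So their entropies differ by $o(nL)$. The same holds given $W$, with $\mu_W$ in place of $\mu$. We evaluate the resulting entropies with the next lemma, which is proved in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:local}
Let $Y\in\mc Y^L$, with law $\nu$, be the output of a DMC with any random input $X\in\Sigma^L$. There is a function $\chi:\Sigma^L\to[0,\log|\mc Y|]$ such that
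\[
\E\,\big|-\log\nu(Y)-L\chi(X)\big|\le2+\sqrt L\log(L|\mc Y|).
\]
\end{lemma}

Apply Lemma~\ref{lem:local} to the DMCs $X\to Y^{[d]}$ and $X\to Z^{[d]}$, $d\le d_0$, with input law $\mu$ and with each input law $\mu_w$. This gives a vector $v(W,X)=(h,g,h',g')$ in a fixed cube of $\R^{4d_0}$. Its components $h_d,g_d$ belong to Bob, under $\mu$ and $\mu_W$ respectively, and $h'_d,g'_d$ belong to Eve.

Now apply Lemma~\ref{lem:pool} to the reads of one molecule. In mean, $s_B/L$ is within $o(1)$ of the appropriate component of $v$ with index $|B|$. In particular, $\zeta=\max_{j,k}|s_{\{j\}}-s_{\{k\}}|$ has mean $o(L)$. If all $s_{\{j\}}$ are at most $\log n$, both expressions under the expectations in Lemma~\ref{lem:pool} vanish. Otherwise every $s_B$ is at least $\log n-\zeta$, and the two expressions differ by at most $d_0\zeta$. The two bounds thus agree up to $o(L)$, and \eqref{eq:onebatch} becomes $G\le\E\,\Phi(v)+o(1)$, where
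\begin{align*}
\Phi(h,g,h',g')&=\sum_{d\ge1}p_d\big(\phi_d(h)-\phi_d(g)\big)-\sum_{d\ge1}q_d\big(\phi_d(h')-\phi_d(g')\big),\\
\phi_d(h)&=\Big[\min_{\mc P}\sum_{B\in\mc P}(h_{|B|}-\alpha)\Big]^+,
\end{align*}
and $\mc P$ ranges over the partitions of $[d]$.

\subsubsection{Conditioning on one cell}
Divide the cube into at most $L^{1/8}$ cells of diameter $o(1)$. The cells of probability less than $L^{-1/4}$ have total probability $o(1)$, and $\Phi$ is bounded and Lipschitz. Hence there is a cell of probability $p\ge L^{-1/4}$ on which $\Phi\ge G-o(1)$. Along a subsequence, these cells shrink to a point. From now on $(h,g,h',g')$ denotes that point, so that $\Phi(h,g,h',g')\ge G$.

Condition on the event $\mc E$ that $v$ lies in the chosen cell. It depends only on $(W,X)$, so the read channels are unchanged. Incompressibility is preserved, because $p\,I(\Theta;X|\mc E)\le I(\Theta;X)+1$ and \eqref{eq:incomp} holds.

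For any variable $A$, we have $\E[-\log\PP(\mc E|A)\mid\mc E]\le1/p$. By Bayes' rule, the conditioning therefore changes each self-information, with or without $W$ given, by at most $2/p=o(L)$ in mean. The error in Lemma~\ref{lem:local} grows by a factor of at most $1/p$ and remains $o(L)$. So, under the conditioned law,
\begin{equation}\label{eq:flat}
-\tfrac1L\log\PP(Y^{[d]})\to h_d,\qquad -\tfrac1L\log\PP(Y^{[d]}|W)\to g_d
\end{equation}
in mean, and likewise for Eve. Thus $h,g,h',g'$ are limits of normalized entropies. It follows that $g\le h$ and $g'\le h'$, and, by \eqref{eq:partition}, that $\phi_d=[\psi_d]^+$ at each of these four vectors.

\subsubsection{Extraction of an index}
It remains to find a variable $U$ that does at least as well as $\Phi$ in \eqref{eq:calI}. It is supplied by the following theorem, which is proved in Appendix~\ref{app:index}.

\begin{theorem}\label{thm:index}
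Let $(W,X)$ be $\alpha$-incompressible, and let $Y$ be the output of a fixed DMC with input $X$. Suppose that $\PP(i(W;Y)\ge cL)\to1$ for some $c>0$. Then there are finite-valued variables $J$, with $J-(W,X)-Y$, such that
\[
I(J;X|W)=\alpha L+o(L)\qquad\text{and}\qquad I(J;Y|W)=\alpha L+o(L).
\]
\end{theorem}

Since $\Phi\ge G>0$, there is a least $d^*\le d_0$ with $g_{d^*}<h_{d^*}$. By \eqref{eq:flat}, Theorem~\ref{thm:index} applies to the DMC $X\to Y^{[d^*]}$. Put $U=(W,J)$. Along a subsequence, let $\bar g_d$ and $\bar g'_d$ be the limits of $H(Y^{[d]}|U)/L$ and $H(Z^{[d]}|U)/L$. By data processing,
\[
\bar g_d=g_d-\alpha\quad(d\ge d^*),\qquad \bar g'_d\ge[g'_d-\alpha]^+\quad(d\ge1).
\]

For Eve, $\phi_d(g')\le[g'_d-\alpha]^+\le\bar g'_d$ and $\phi_d(g')\le\phi_d(h')$. Hence
\begin{equation}\label{eq:eve}
\phi_d(h')-\phi_d(g')\ge[\psi_d(h')-\bar g'_d]^+ .
\end{equation}
For Bob, we claim that
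\begin{equation}\label{eq:bob}
\phi_d(h)-\phi_d(g)\le[\psi_d(h)-\bar g_d]^+ .
\end{equation}
If $d<d^*$, the left-hand side is zero. If $d\ge d^*$, then $\psi_d(g)=\min\{\bar g_d,d(g_1-\alpha)\}$. When $d^*=1$, we have $d(g_1-\alpha)=d\bar g_1\ge\bar g_d$. When $d^*>1$, we have $d(g_1-\alpha)=d(h_1-\alpha)\ge\psi_d(h)$. In both cases $\psi_d(g)\ge\min\{\bar g_d,\psi_d(h)\}$, which proves \eqref{eq:bob}.

Summing \eqref{eq:eve} and \eqref{eq:bob} against $Q$ and $P$ gives
\[
G\le\Phi(h,g,h',g')\le\lim\,[\mc I_\m(U,X)-\mc I_\w(U,X)]\le\limsup_{\ell\to\infty}F_\ell .
\]
This completes the proof of Theorem~\ref{thm:general}.

\subsection{The single-letter expression}
Under the assumptions of Theorem~\ref{thm:single}, put
\[
\Lambda(R,\Delta)=p_1[R-\alpha]^+-q_1[R-\Delta-\alpha]^+ .
\]
Write $X^\ell,Y^\ell,Z^\ell$ for a molecule and its two reads. Then $\mc I_\m-\mc I_\w=\Lambda(R,\Delta)$, with $R=I(U;Y^\ell)/\ell$ and $\Delta=R-I(U;Z^\ell)/\ell$. The function $\Lambda$ is non-decreasing in $\Delta$. For $\Delta\ge0$ and $\rho=[I(V;Y)-\alpha]^+$,
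\begin{equation}\label{eq:maxR}
\max_{0\le R\le I(V;Y)}\Lambda(R,\Delta)=\max_{0\le r\le\rho}\big(p_1r-q_1[r-\Delta]^+\big)=[p_1-q_1]^+\rho+\min\{p_1,q_1\}\min\{\rho,\Delta\},
\end{equation}
which is the expression in \eqref{eq:single}.

Given $(U,X^\ell)$, take $t$ uniform on $[\ell]$, and set $T=(t,Y^{t-1},Z_{t+1}^\ell)$, $V=(U,T)$ and $X=X_t$. The chain rule gives $R\le I(V;Y)$, and the telescoping used in \eqref{eq:telescope} gives $\Delta=I(V;Y|T)-I(V;Z|T)$. If $\Delta<0$, replace $T$ by $V$, which raises $\Delta$ to $0$. So $F_\ell$ is at most the right-hand side of \eqref{eq:single}.

Conversely, fix $T-V-X$ with $\Delta\ge0$, and let $0\le R\le I(V;Y)$. By the rate--equivocation theorem \cite[Corollary~2]{CK}, there are codes of length $\ell$ with a uniform message $U$ such that $I(U;Y^\ell)/\ell\to R$ and $I(U;Z^\ell)/\ell\le[R-\Delta]^++o(1)$. (The side condition $I(T;Y)\le I(T;Z)$ in that result is harmless: if it fails, a constant $T$ gives a larger $\Delta$.) Hence $\sup_\ell F_\ell\ge\Lambda(R,\Delta)$, and \eqref{eq:maxR} proves \eqref{eq:single}. The expression depends only on $I(V;Y)$ and $\Delta$, so the cardinality bounds of \cite{CK} apply. \hfill$\square$

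\section{Discussion}\label{sec:discussion}
The results above determine how read errors affect the secure storage capacity in the model of \cite{VK} without a shared key. They also show that artificial noise which is correlated across molecules gives no gain in rate. The optimal codes of Section~\ref{sec:proofs} randomize the choice of a codeword and then add noise to each molecule independently.

Three questions remain. First, we have no single-letter form of Theorem~\ref{thm:general} for general multiple reads. With insertions and deletions, such a form would include a formula for the capacity of the deletion channel. Second, we have not treated the shared key considered in \cite{VK}. Third, Eve's sampling is non-adaptive here, so the results do not cover an eavesdropper who learns primers from her first reads and amplifies the pool again.

\appendices
\section{Proofs of Lemma~\ref{lem:pool} and Lemma~\ref{lem:local}}\label{app:entropy}
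\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Give each copy of $A$ the label $\Lambda=(N,(\lceil s_B\rceil)_B)$. Each $s_B$ has mean $O(L)$, so $H(\Lambda)=O(\log L)$. Tag every entry of $\Pi$ with its position in its tuple and with the label of that tuple. This changes the entropy by $O(n\log L)$, because the tags can be listed, with a prefix code, in the sorted order of the entries. Conditioning on all $n$ labels changes it by at most $nH(\Lambda)$ more. The tagged pool then splits into independent parts $\Pi_\lambda$, one for each label.

Fix $\lambda=(r,(\lambda_B)_B)$ with $r\ge1$. Let $\mc T$ be the set of tuples with this label, and let $p=\PP(A\in\mc T|N=r)$. Suppose that $m\ge1$ copies $A^{(1)},\dots,A^{(m)}$ have the label $\lambda$. They are independent, with the law of $A$ given $\mc T$. The projection of $\mc T$ onto $B$ has at most $2^{\lambda_B}$ points, each of conditional probability at most $2^{1-\lambda_B}/p$.

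For any partition $\mc P$, the multisets $\{A^{(j)}_B:j\in[m]\}$, $B\in\mc P$, determine $\Pi_\lambda$. Therefore
\begin{equation}\label{eq:poolup}
H(\Pi_\lambda)\le\sum_{B\in\mc P}\log\binom{m+2^{\lambda_B}}m\le m\sum_{B\in\mc P}\Big([\lambda_B-\log n]^++\log\frac{2en}m\Big).
\end{equation}

For the lower bound, let $Z$ count the $(j_1,\dots,j_r)\in[m]^r$ with $(A^{(j_1)}_1,\dots,A^{(j_r)}_r)\in\mc T$. Grouping them by the partition of $[r]$ into sets of equal indices gives
\[
\E Z\le\sum_{\mc P}n^{|\mc P|}\,2^{\lambda_{[r]}}\prod_{B\in\mc P}\frac{2^{1-\lambda_B}}p .
\]
Given $\Pi_\lambda$, there are at most $Z$ possibilities for $A^{(1)}$, so $H(A^{(1)}|\Pi_\lambda)\le\log\E Z$. Also $H(A^{(1)})\ge\lambda_{[r]}-1+\log p$. Hence
\begin{equation}\label{eq:poollow}
H(\Pi_\lambda)\ge m\big(H(A^{(1)})-H(A^{(1)}|\Pi_\lambda)\big)\ge m\Big(\min_{\mc P}\sum_{B\in\mc P}(\lambda_B-\log n)-(d_0+1)\log\frac1p-O(1)\Big).
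\end{equation}
As $H(\Pi_\lambda)\ge0$, the minimum may be replaced by its positive part.

Sum \eqref{eq:poolup} and \eqref{eq:poollow} over $\lambda$, and average over the labels. The means of $\sum_\lambda m\log(n/m)$ and $\sum_\lambda m\log(1/p)$ are both at most $nH(\Lambda)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Put $\lambda=\log(L|\mc Y|)$ and
\[
f(y)=\min\Big\{L\log|\mc Y|,\ \min_{y'}\big[-\log\nu(y')+\lambda\, d_H(y,y')\big]\Big\}.
\]
Then $0\le f\le-\log\nu$, and $\sum_y2^{-f(y)}\le1+(1+1/L)^L\le4$. Thus $\E f(Y)\ge H(Y)-2$, and so $\E|-\log\nu(Y)-f(Y)|\le2$. The function $f$ is $\lambda$-Lipschitz, and the letters of $Y$ are independent given $X$. The Efron--Stein inequality gives $\operatorname{Var}(f(Y)|X)\le\lambda^2L$. Take $\chi(X)=\E[f(Y)|X]/L$.
\end{proof}

\section{Proof of Theorem~\ref{thm:index}}\label{app:index}
We split the law of $Y$ given $W$ into pieces that have short descriptions, and let $J$ name the piece. If $J$ carried fewer than $\alpha L$ bits, a short list of pieces would summarize $W$, contrary to incompressibility.

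Write $\Ent f=\E f\ln f-\E f\ln\E f$. For $\epsilon>0$, let $\mc C_L(\epsilon)$ be the set of laws of $Y\in\mc Y^L$ that satisfy the approximate tensorization inequality
\begin{equation}\label{eq:AT}
\epsilon\Ent f(Y)\le\sum_{t=1}^L\E\,\Ent\big(f(Y)\,\big|\,Y_{-t}\big)\qquad\text{for all }f\ge0 .
\end{equation}

\begin{lemma}\label{lem:decomp}
Let $Y\in\mc Y^L$ be the output of a DMC with any random input $X$, and let $\epsilon>0$. There is a finite-valued $J$, with $J-Y-X$, such that every conditional law of $Y$ given $J$ lies in $\mc C_L(\epsilon)$, and $I(J;Y|X)\le\epsilon L\log|\mc Y|$.
\end{lemma}
\begin{proof}
For $Y\sim\nu$, put $\Xi(\nu)=\sum_tH(Y_t|Y_{-t})-\epsilon H(Y)$. Among all finite mixture representations $\nu=\sum_jc_j\nu_j$ with $c_j>0$, choose one that maximizes $\sum_jc_j\Xi(\nu_j)$. A maximizer exists because the convex hull of the graph of $\Xi$ is compact. Let $J$ be the component, generated from $Y$. Comparison with the trivial representation gives
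\begin{equation}\label{eq:gain}
0\le\sum_jc_j\Xi(\nu_j)-\Xi(\nu)=\epsilon I(J;Y)-\sum_tI(J;Y_t|Y_{-t}).
\end{equation}
The letters of $Y$ are independent given $X$, and $J-Y-X$. Hence
\[
I(J;Y|X)\le\sum_tI(J;Y_t|Y_{-t},X)\le\sum_tI(J;Y_t|Y_{-t})\le\epsilon L\log|\mc Y| .
\]

Now fix $j$ and a law $\xi=f\nu_j$. For small $\theta>0$, split $\nu_j=\theta\xi+(1-\theta)\xi'$, and let $J'$ indicate the component. By maximality and the identity in \eqref{eq:gain},
\[
\epsilon I(J';Y)\le\sum_t[I(J';Y)-I(J';Y_{-t})].
\]
Here $I(J';Y)=\theta D(\xi\|\nu_j)+O(\theta^2)$, and the same expansion holds for the marginals on $Y_{-t}$. Dividing by $\theta$ and letting $\theta\to0$ gives \eqref{eq:AT} for $\nu_j$.
\end{proof}

\begin{lemma}\label{lem:cover}
For every finite $\mc Y$ and all $\epsilon,\delta>0$, there is a constant $c_0$ with the following property. For all large $L$, there is a family $\mc F$ of laws on $\mc Y^L$, with $\log|\mc F|\le L^{c_0}$, such that each $\nu\in\mc C_L(\epsilon)$ has some $\hat\nu\in\mc F$ with $D(\nu\|\hat\nu)\le\delta L$.
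\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Fix a small $\delta$ with $0<\delta<\min\{\alpha,c/2\}$. Let $\nu$ be the law of $Y$, and $\nu_w$ its law given $W=w$. Apply Lemma~\ref{lem:decomp} for each $w$, with $\epsilon=\delta$. This gives $J$, with $J-(W,Y)-X$, and pieces $\nu_{w,j}\in\mc C_L(\delta)$. By Lemma~\ref{lem:cover}, choose $\hat\nu_{w,j}\in\mc F$ with $D(\nu_{w,j}\|\hat\nu_{w,j})\le\delta^2L$.

\emph{Step 1: $J$ carries almost $\alpha L$ bits.} Let $m=\lceil L2^{(\alpha-\delta)L}\rceil$. Given $W$, draw $J_1,\dots,J_m$ from $P_{J|W}$, independently of each other and of $(X,Y,J)$. Let $\Theta$ be the list of the laws $\hat\nu_{W,J_k}$, and let $\hat\nu_\Theta$ be their average. For large $L$, this list takes at most $2^{(\alpha-\delta/2)L}$ bits. So incompressibility gives $I(\Theta;Y)\le I(\Theta;X)=o(L)$.

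The event $\mc A=\{\hat\nu_\Theta(Y)\ge2^{cL/2}\nu(Y)\}$ would have probability at most $2^{-cL/2}$ if $\Theta$ and $Y$ were independent. By data processing for divergence,
\begin{equation}\label{eq:A}
\PP(\mc A)\le\frac{I(\Theta;Y)+1}{cL/2}\to0 .
\end{equation}

Call $j$ \emph{good} for $(w,y)$ if
\[
\nu_{w,j}(y)\le2^{(\alpha-\delta)L}\nu_w(y)\qquad\text{and}\qquad\hat\nu_{w,j}(y)\ge2^{-\delta L}\nu_{w,j}(y).
\]
Let $r(w,y)$ be the probability that $J$ is good, given $(W,Y)=(w,y)$. Given $(w,y)$, the variables $\mathbf 1\{J_k\text{ is good}\}\,\nu_{w,J_k}(y)/\nu_w(y)$ are independent, lie in $[0,m/L]$, and have mean $r(w,y)$. Their average has variance at most $1/L$. So, uniformly over the pairs with $r(w,y)\ge\delta$,
\[
\hat\nu_\Theta(y)\ge\tfrac\delta2\,2^{-\delta L}\nu_w(y)
\]
with probability $1-o(1)$. If also $i(w;y)\ge cL$, this inequality implies $\mc A$ for large $L$. By \eqref{eq:A}, $\PP(r(W,Y)\ge\delta)\to0$. Hence $J$ is good with probability at most $\delta+o(1)$.

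By (F2) and Markov's inequality, the second condition of goodness fails for $J$ with probability at most $(\delta^2L+1)/(\delta L)$. The first condition therefore holds with probability at most $2\delta+o(1)$. Using (F2) again,
\begin{equation}\label{eq:Jlarge}
I(J;Y|W)\ge(1-2\delta)(\alpha-\delta)L-o(L).
\end{equation}

\emph{Step 2: $J$ is visible in a fresh read.} Let $\tilde Y$ be a fresh output of the DMC, so that $J-(W,X)-\tilde Y$. Given $(W,X,J)$, the law of $\tilde Y$ is a product law. The mean divergence from it of the conditional law of $Y$ is $I(J;Y|W,X)\le\delta L\log|\mc Y|$. By (F3), (F4) and (F1),
\[
H(\tilde Y|W,J)\le H(Y|W,J)+\omega L,
\]
where $\omega=\omega(\delta)\to0$ as $\delta\to0$. Since $H(\tilde Y|W)=H(Y|W)$ and $J-(W,Y)-X$,
\begin{equation}\label{eq:fresh}
I(J;\tilde Y|W)\ge I(J;Y|W)-\omega L\ge I(J;X|W)-\omega L .
\end{equation}

\emph{Step 3: Reduction to $\alpha L$ bits.} Keep $J$ with probability $\theta=\min\{1,\alpha L/I(J;X|W)\}$, independently of everything else, and erase it otherwise. Call the result $J'$. This multiplies both $I(J;X|W)$ and $I(J;\tilde Y|W)$ by $\theta$. Use \eqref{eq:Jlarge} and the first inequality of \eqref{eq:fresh} if $\theta=1$, and both inequalities of \eqref{eq:fresh} if $\theta<1$. In either case,
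\[
\big((1-2\delta)(\alpha-\delta)-\omega-o(1)\big)L\le I(J';\tilde Y|W)\le I(J';X|W)\le\alpha L .
\]
Letting $\delta\to0$ sufficiently slowly with $L$ proves the theorem.
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}
In this appendix, information is measured in nats. We write $W_2$ for the quadratic Wasserstein distance and $\gamma_s$ for the law $N(0,sI)$. A law $\pi$ satisfies LSI$(C)$ if $\Ent_\pi f\le\frac C2\E_\pi(|\nabla f|^2/f)$ for all smooth $f>0$. We use the following known results.
\begin{itemize}
\item[(G1)] A density proportional to $e^{-V}$, with $V$ $a$-strongly convex, satisfies LSI$(1/a)$ \cite{BGL}.
\item[(G2)] Every mixture of the one-dimensional laws $N(y,\sigma^2)$, $|y|\le m$, satisfies LSI$(C_0)$, with $C_0$ depending only on $m$ and $\sigma$ \cite{BGMZ}.
\item[(G3)] If $\pi$ satisfies LSI$(C)$, then for every law $\xi$ we have $W_2^2(\xi,\pi)\le2CD(\xi\|\pi)$ \cite{OV,BGL} and $D(\xi*\gamma_s\|\pi*\gamma_s)\le\frac C{C+s}D(\xi\|\pi)$ \cite[Theorem~1.6]{KO}.
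\item[(G4)] Let $V:\R^L\to\R$ be $a$-strongly convex with $A$-Lipschitz gradient, and let $0<h\le1/A$. Start at the minimizer $x_0$ of $V$, and put $x_{j+1}=x_j-h\nabla V(x_j)+\sqrt{2h}\,\xi_j$, with independent standard Gaussian vectors $\xi_j$. The law of $x_j$ is within $(1-ah)^j\sqrt{L/a}+1.65(A/a)\sqrt{hL}$, in $W_2$, of the density proportional to $e^{-V}$ \cite[Theorem~1]{DK}, \cite[Proposition~1]{DM}.
\end{itemize}

Identify $\mc Y$ with $\{1,\dots,m\}\subset\R$, and fix a small $\sigma\in(0,1/20)$. A \emph{constant} is a number that depends only on $(m,\epsilon,\sigma)$. Let $Y\sim\nu\in\mc C_L(\epsilon)$, let $G=Y+\sigma\xi$ with $\xi$ standard Gaussian, and let $\pi$ be the law of $G$. Then $W_2(\nu,\pi)\le\sigma\sqrt L$.

\subsection{A logarithmic Sobolev inequality}
For $f>0$, put $\bar f(Y)=\E[f(G)|Y]$. By (G1) and \eqref{eq:AT},
\[
\Ent f(G)=\E\,\Ent(f(G)|Y)+\Ent\bar f(Y)\le\frac{\sigma^2}2\E\frac{|\nabla f|^2}f+\frac1\epsilon\sum_t\E\,\Ent(\bar f(Y)|Y_{-t}).
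\]
Given $Y_{-t}$, the vector $G_{-t}$ is independent of $(Y_t,G_t)$. Convexity of $\Ent$, Jensen's inequality and (G2) therefore give
\[
\E\,\Ent(\bar f(Y)|Y_{-t})\le\E\,\Ent(f(G)|Y_{-t},G_{-t})\le\frac{C_0}2\E\frac{(\partial_tf)^2}f .
\]
So $\pi$ satisfies LSI$(C)$, with the constant $C=\sigma^2+C_0/\epsilon$. Put $\eta=\sigma^2/(16C(C+1))$.

\subsection{A nearby law with a smooth potential}
The density of $\pi$ is $\exp(\varphi(x)-|x|^2/2\sigma^2)$, where $\varphi$ is convex and $|\nabla\varphi|\le\lambda\sqrt L$, with $\lambda=m/\sigma^2$. Consider the Moreau envelope
\[
\varphi_\tau(x)=\inf_u\Big\{\varphi(u)+\frac{|x-u|^2}{2\tau}\Big\}=\sup_v\Big\{\langle v,x\rangle-\varphi^*(v)-\frac{\tau|v|^2}2\Big\}.
\]
It is convex in $x$, its gradient is $1/\tau$-Lipschitz, and $0\le\varphi-\varphi_\tau\le\tau\lambda^2L/2$. The second expression shows that it is also convex in $\tau\ge0$, with $\varphi_0=\varphi$. Hence
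\[
\tilde\varphi:=2\varphi_\tau-\varphi_{2\tau}\le\varphi .
\]

Put $b(\tau)=\E_\pi(\varphi-\varphi_\tau)/\tau\in[0,\lambda^2L/2]$. Then $\E_\pi(\varphi-\tilde\varphi)=2\tau(b(\tau)-b(2\tau))$. The differences $b(\tau)-b(2\tau)$ telescope over $\tau=2^{-j}$, $1\le j\le\lceil\lambda^2/\eta\rceil$. So one of these values of $\tau$ satisfies $\E_\pi(\varphi-\tilde\varphi)\le\eta\tau L$. Fix it, and note that it is bounded below by a positive constant.

Let $\tilde\pi$ be proportional to $e^{\tilde\varphi-\varphi}\pi$. By Jensen's inequality, the normalizing constant is at least $e^{-\eta\tau L}$. Thus $\tilde\pi\le e^{\eta\tau L}\pi$, and
\begin{equation}\label{eq:tilt}
D(\tilde\pi\|\pi)\le\eta\tau L .
\end{equation}
By (G3), the second moment of $\tilde\pi$ is at most $C_1L$ for a constant $C_1$.

\subsection{A chain that mixes in a constant number of steps}
Put $s=\tau/4$. Let $\kappa_z$ be the conditional law of $G_0\sim\tilde\pi$ given $G_0'=z$, where $G'_0$ is $G_0$ plus independent noise of law $\gamma_s$. Continue to a Markov chain $G_0',G_1,G_1',G_2,\dots$, in which $G_k\sim\kappa_{G'_{k-1}}$ and $G'_k$ is $G_k$ plus fresh noise of law $\gamma_s$. Every $G_k$ has law $\tilde\pi$.

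Write $S=G'_0$. The mutual information with $S$ is non-increasing along the chain, and $I(S;G_1)=I(G_0';G_0)\le\frac L2\ln(1+C_1/s)$. So for some $k\ge1$, bounded by a constant,
\[
I(S;G_k)-I(S;G'_k)\le\eta\tau L .
\]
Let $\xi_z$ be the law of $G_k$ given $S=z$, and let $\mc D=\E\, D(\xi_S\|\pi)$. By \eqref{eq:tilt} and (G3),
\begin{align*}
\mc D=I(S;G_k)+D(\tilde\pi\|\pi)&\le I(S;G'_k)+2\eta\tau L\\
&\le\E\, D(\xi_S*\gamma_s\|\pi*\gamma_s)+2\eta\tau L\le\frac C{C+s}\mc D+2\eta\tau L .
\end{align*}
Since $\mc D$ is finite, $\mc D\le8\eta(C+1)L$. By (G3) and the choice of $\eta$, some $z_0$ satisfies $W_2(\xi_{z_0},\pi)\le\sigma\sqrt L$.

\subsection{Simulation by a Lipschitz map}
The density of $\kappa_z$ is proportional to $e^{-V_z}$, where
\[
V_z(x)=\frac{|x|^2}{2\sigma^2}-2\varphi_\tau(x)+\varphi_{2\tau}(x)+\frac{|x-z|^2}{2s}.
\]
This function is $a$-strongly convex with $a=2/\tau$, and its gradient is $(\sigma^{-2}+5/\tau)$-Lipschitz. Moreover, $\nabla V_z-\nabla V_{z'}=(z'-z)/s$, and $as=1/2$. It follows that the minimizer of $V_z$ is $2$-Lipschitz in $z$. By (G1) and (G3), it also follows that $W_2(\kappa_z,\kappa_{z'})\le2|z-z'|$.

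By (G4), a constant number of iterations samples $\kappa_z$ with $W_2$-error at most $2^{-k}\sigma\sqrt L$, uniformly in $z$. The last iterate is a Lipschitz function of $z$ and of the Gaussian vectors used, with a constant Lipschitz bound. Start the chain at $z_0$, and replace each of its $k$ sampling steps by this procedure. Each step at most doubles the earlier error and adds its own, so the total error is at most $\sigma\sqrt L$. We obtain a constant $C_2$, an integer $N\le C_2L$, and a $C_2$-Lipschitz map $f:\R^N\to\R^L$ such that, for standard Gaussian $\xi\in\R^N$, the law of $f(\xi)$ is within $3\sigma\sqrt L$ of $\nu$.

\subsection{Counting}
Let $f_j$ be the part of degree $j$ in the Hermite expansion of $f$. Then $\sum_jj\,\E|f_j|^2=\E\|\nabla f\|_{\rm HS}^2\le C_2^2L$. Truncating at the constant degree $r=\lceil C_2^2/\sigma^2\rceil$ therefore changes $f$ by at most $\sigma\sqrt L$ in $L^2$. By adding unused variables, we may take $N=\lfloor C_2L\rfloor$ for every $\nu$. The truncation lies in the ball of radius $(m+3)\sqrt L$ of a fixed Hilbert space of dimension at most $L(N+1)^r$. For large $L$, this ball has a $\sigma\sqrt L$-net with at most $2^{L^{c_0}}$ points, where $c_0$ is a constant.

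Thus every $\nu\in\mc C_L(\epsilon)$ is within $5\sigma\sqrt L$ of the law generated by a point of the net. Group the laws $\nu$ by that point, and choose a representative $\nu'$ in each group. On $\mc Y^L$, the Hamming distance is at most the squared Euclidean distance. So $\nu$ and its representative have a coupling with $\E\, d_H\le\zeta L$, where $\zeta=100\sigma^2$.

Obtain $\hat\nu$ from $\nu'$ by replacing each letter, independently with probability $\zeta$, by a uniform letter. Let $\mc F$ consist of these laws. Since $\hat\nu(y)\ge\nu'(y')(1-\zeta)^L(\zeta/m)^{d_H(y,y')}$ for all $y,y'$,
\[
D(\nu\|\hat\nu)\le H(\nu')-H(\nu)+L\ln\frac1{1-\zeta}+\zeta L\ln\frac m\zeta .
\]
By (F4), the right-hand side is an arbitrarily small multiple of $L$ when $\sigma$ is small. This proves Lemma~\ref{lem:cover}. \hfill$\square$

\end{document}
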